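# The Sample Complexity of a Free Boundary in Measure-Parameterized Obstacle Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the contact set of an obstacle problem can be located when the law that forces it is known through $N$ independent observations. The population free boundary is regular and may have any shape. In the plane, with Hausdorff error measured in an explicit local unit, the minimax risk over a small $C^\beta$ ball of densities is
$$N^{-1/2}\Big(\frac{\log N}{1+\beta}-\frac32\log\log N+O(1)\Big).$$
The unsmoothed empirical problem obeys the same expansion, in probability, with $\beta=0$. Its displacement at a boundary point satisfies a central limit theorem on the scale $\sqrt{\log N/N}$. In dimensions $d\ge3$, the minimax rate is $(\log N/N)^{(1+\beta)/(2\beta+d)}$. The proofs construct a higher-dimensional switching function that locates the free boundary even for atomic laws. This construction also gives the sharp Wasserstein modulus $W_1^{1/(d+1)}$.

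## 1. Introduction

A planner who optimizes against a population rarely knows its law and must work from a sample. Under an obstacle constraint, the output of most interest is often the region where the constraint binds. Two questions then arise. The first is how far the sampled contact set lies from the true one. The second is whether any other use of the data could do better.

This paper answers both questions for the chain
$$\text{sample}\longmapsto\text{empirical law}\longmapsto\text{obstacle policy}\longmapsto\text{contact set}.$$
Our starting point is the work of Huang [16]. On an interval, that paper identifies the free boundary as the zero of a cumulative forcing and derives Wasserstein bounds and a root-$N$ central limit theorem. Its higher-dimensional result assumes that a stable switching function is given, and it leaves matching lower bounds open. We take up both problems in the spatial model where a follower's type is its location. The forcing is then the law itself minus a constant. Unlike the forcing in [16], it is not Lipschitz in the type, and sampling noise reaches the free boundary at every scale.

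Stability of regular free boundaries rests on Caffarelli's theory [11]. Blank [8] proved linear Hausdorff bounds, Serfaty and Serra [22] computed the normal velocity and acceleration, and Blank and LeCrone [9] obtained bounds in measure. Those results require the change in the forcing to be small in a strong norm. For oscillating data, Kim and Mellet [18] proved homogenization of Hele-Shaw flow. Aleksanyan and Kuusi [3] and Abedin and Feldman [1] obtained quantitative estimates, the latter with a perforated contact set as here. We need to locate the boundary with an error much smaller than its displacement.

Obstacle problems forced by point masses are known as partial balayage or smash sums [15, 20]. For the related lattice model of internal diffusion-limited aggregation, logarithmic upper bounds on fluctuations are due to Jerison, Levine and Sheffield [17] and to Asselah and Gaudillière [6]. The idea of testing a random boundary against a Poisson kernel, and its link with the Gaussian free field, come from [17]. Linearization to a Poisson equation also underlies the planar matching theorem of Ambrosio, Stra and Trevisan [4].

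The term $-\frac32\log\log N$ is Bramson's correction [10], known for general log-correlated Gaussian fields by Acosta [2] and Ding, Roy and Zeitouni [13]. We use [13] together with Lindeberg's method for a soft maximum, as in Chatterjee [12]. Perturbing a field by noise of bounded variance to study its extremes is an idea of Biskup and Louidor [7]. Here the perturbation is the local sampling noise itself, and it controls the nonlinear error at the extreme points.

Exact minimax constants in the supremum norm are known for density estimation [19], where they come from nearly independent local errors. In our planar problem, all scales contribute equally. The exponent that we find for $d\ge3$ also occurs in Wasserstein density estimation [21]. We know of no earlier minimax result for a free boundary with a sampled law.

Our main results are the following.

1. We linearize the distance to the contact set under perturbations that may be atomic, in every dimension. The sharp modulus $W_1^{1/(d+1)}$ follows.
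2. In the plane, we expand the Hausdorff error of the empirical contact set up to $O_{\mathbb P}(N^{-1/2})$.
3. We prove a pointwise central limit theorem with logarithmic correlations along the boundary.
4. We expand the planar minimax risk over all estimators up to $O(N^{-1/2})$.
5. For $d\ge3$, we prove matching upper and lower rates for both the empirical and the minimax error.

Section 2 fixes the model. Sections 3 and 4 contain the deterministic theory. Sections 5 and 6 treat empirical laws, and Section 7 proves the minimax theorem. An example, a discussion and an appendix on log-correlated sums complete the paper.

## 2. Setting and assumptions

### 2.1. The bilevel model

Let $d\ge2$. A firm at $\theta\in\mathbb R^d$ faces the rate $z=u(\theta)$ and maximizes $(1-z)k-k^2/2$, so it invests $k=1-z$. The planner incurs the loss $-2z-k$ per firm and an administrative cost $\frac12|\nabla u|^2+u$ per unit volume. If locations have law $\lambda$, the reduced problem is
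$$\min_{u\ge0}\ \int\Big(\tfrac12|\nabla u|^2+u\Big)dy-\int u\,d\lambda. \tag{2.1}$$

For atomic $\lambda$ this energy is unbounded below. We therefore use the supersolution formulation, which agrees with (2.1) for bounded densities. A *load* is a compactly supported signed measure $\lambda\ge-dy$ of total mass one. Let $u_\lambda$ be the least nonnegative supersolution of $\Delta u\le1-\lambda$. It has compact support, the contact set $\Lambda_\lambda=\{u_\lambda=0\}$ is closed, and $\Delta u_\lambda=1-\lambda$ off $\Lambda_\lambda$; see [15].

For an i.i.d. sample from $\mu$, write $\mu_N=N^{-1}\sum_i\delta_{\theta_i}$ and $\Lambda_N=\Lambda_{\mu_N}$.

### 2.2. Regular populations and the loss

**Assumption 2.1 (Regular population).** The law $\mu$ has a compactly supported density $\rho\in C^\alpha(\mathbb R^d)$, where $0<\alpha<1$. With $\Lambda=\Lambda_\mu$, the set $\Omega=\mathbb R^d\setminus\Lambda$ is nonempty and of class $C^{1,\alpha}$. The function $f=1-\rho$ is positive on $\Lambda$, and $\rho$ is positive on $\Gamma=\partial\Omega$.

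This assumption is in force throughout. Given the sign of $f$, the condition on $\Omega$ says that $\Gamma$ has no singular points [8, 11]. Constants $c,C$ depend on the quantitative bounds in the assumption, and $N$ is always large.

Let $\nu$ be the unit normal pointing into $\Omega$. Let $t(y)$ be the signed distance to $\Gamma$, positive in $\Omega$, and let $\bar y$ be a nearest point of $\Gamma$. Then $y=\bar y+t(y)\nu(\bar y)$, and $t(x+a\nu(x))=a+O(|a|^{1+\alpha})$ for $x\in\Gamma$. Fix $t_0\le1$ such that $t(x+a\nu(x))/a\ge\frac12$ whenever $0<|a|\le2t_0$.

For $d=2$, the local unit of error is
$$\sigma(x)=\frac{\sqrt{\rho(x)}}{2\sqrt\pi\,(1-\rho(x))},\qquad x\in\Gamma.$$
For $d\ge3$, put $\sigma=1$. Extend $\sigma$ by $\sigma(y)=\sigma(\bar y)$, taking the largest value in case of ties. The loss of a closed set $A$ is
$$D_\mu(A)=\max\Big\{\sup_{y\in A}\frac{\operatorname{dist}(y,\Lambda)}{\sigma(y)},\ \sup_{y\in\Lambda}\frac{\operatorname{dist}(y,A)}{\sigma(y)}\Big\}.$$
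When $\sigma$ is constant, this is the Hausdorff distance $d_H(A,\Lambda)$ divided by $\sigma$. We compare contact sets, not their boundaries, because every sample point in $\Lambda$ opens a small hole in $\Lambda_N$.

### 2.3. Guide to the main results

| Result | Setting | Conclusion |
|---|---|---|
| Theorem 4.1 | small perturbation of the potential | linearized distance function |
| Corollary 4.2 | any nearby probability law | sharp modulus $W_1^{1/(d+1)}$ |
| Theorem 5.2 | empirical law, $d\ge3$ | error of order $(\log N/N)^{1/d}$ |
| Theorem 6.3 | empirical law, $d=2$ | expansion of the Hausdorff error |
| Theorem 6.4 | empirical law, $d=2$ | pointwise central limit theorem |
| Theorem 7.1 | $C^\beta$ ball of densities | minimax risk |

## 3. The higher-dimensional switching function

### 3.1. Potential estimates

Put $\gamma=\min\{\alpha/2,1/4\}$, and let $\|\cdot\|_{k,\gamma}$ be the norm of $C^{k,\gamma}(\mathbb R^d)$. Let $P(y,x)$ be the Poisson kernel of $\Omega$, extended by zero to $y\in\Lambda$. Write $\mathsf PZ$ for the harmonic extension of $Z|_\Gamma$ to $\Omega$, and set
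$$\mathsf TZ=(Z-\mathsf PZ)\mathbf 1_\Omega,\qquad \mathsf D_xZ=\partial_\nu\mathsf TZ(x).$$

We use the following classical consequences of boundary Schauder estimates and the Hopf lemma in $C^{1,\alpha}$ domains [14, 24]. The operator $\mathsf P$ is bounded for the $C^{1,\gamma}$ norm and for every Hölder seminorm of order less than one. Moreover,
$$0\le P(y,x)\le C\,t(y)_+|y-x|^{-d}, \tag{3.1}$$
with a matching lower bound when $|y-x|$ is small, and
$$|P(y,x)-P(y,x')|\le C|x-x'|^\gamma\big(|y-x|^{1-d-\gamma}+|y-x'|^{1-d-\gamma}\big). \tag{3.2}$$
Comparing $\mathsf D_xZ$ with a difference quotient of step $s$ gives
$$|\mathsf D_xZ|\le C\big(s^\gamma\|Z\|_{1,\gamma}+s^{\gamma-1}\|Z\|_{0,\gamma}\big)\qquad(s>0). \tag{3.3}$$

Let $\mathcal N$ be the Newton kernel, $-\Delta\mathcal N=\delta_0$. Put $F=\mathcal N*\rho$ and $u=u_\mu$. Then $\Delta u=f\mathbf 1_\Omega$. The function $\nabla(u-F)$ is harmonic in $\Omega$ and $\nabla u=0$ on $\Gamma$, so $\nabla u=\mathsf T\nabla F$. It follows that $u\in C^{2,\gamma}(\overline\Omega)$ and $D^2u=f\,\nu\otimes\nu$ on $\Gamma$. In particular, $u\ge c\,t_+^2$ and $\mathsf D_x(b\cdot\nabla F)=f(x)\,b\cdot\nu(x)$.

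Apply (3.3) with $s=|b|$ to $Z(\cdot+b)-Z$ and to $F(\cdot+b)-F-b\cdot\nabla F$. This gives
$$\begin{aligned}
|\mathsf D_x[Z(\cdot+b)-Z]|&\le C\|Z\|_{1,\gamma}|b|^\gamma,\\
\mathsf D_x[F(\cdot+b)-F]&=f(x)\,b\cdot\nu(x)+O(|b|^{1+\gamma}).
\end{aligned} \tag{3.4}$$

Fix a radial probability density $\eta\in C_c^\infty(B_1)$, and let $\eta_r=r^{-d}\eta(\cdot/r)$. For a load $\lambda$, define
$$V_r=\mathcal N*\eta_r*(\lambda-\mu),\qquad k_x^r=P(\cdot,x)*\eta_r,$$
$$h_r(x,a)=-\frac{\mathsf D_x[V_r(\cdot+a\nu(x))]}{f(x)}=-\frac1{f(x)}\int k^r_x(z-a\nu(x))\,(\lambda-\mu)(dz). \tag{3.5}$$
Write $h_r(x)=h_r(x,0)$. The map $a\mapsto f(x)(a-h_r(x,a))$ is our switching function on the normal line through $x$. It replaces the cumulative forcing of [16].

### 3.2. Localization on a normal line

The next result shows that an approximate zero of the switching function locates the free boundary.

**Proposition 3.1 (Localization).** Let $0<r\le\delta\le1$, $K\ge1$, $x\in\Gamma$, $|H|^{1+\gamma}\le K\delta$, and $b=H\nu(x)$. Let $z\in\Lambda$ satisfy $|z-x|\le2\operatorname{dist}(z,\Gamma)$, and put
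$$w(y)=\delta^2+\delta^{3/2}|y-z|^{1/2}.$$
Suppose that $V_r(\cdot+b)=V'+V''$, where
$$\|V'\|_{1,\gamma}\le K\delta^{1-\gamma},\qquad|V''|\le Kw,\qquad|f(x)H+\mathsf D_xV'|\le K\delta.$$
Then, with $C$ depending also on $K$:

(a) $\operatorname{dist}(z+b,\Lambda_\lambda)\le C\delta$;

(b) $t(y)_+^2\le Cw(y)$ whenever $y+b\in\Lambda_\lambda$.

*Proof.* Put $U=(u_\lambda*\eta_r)(\cdot+b)$ and $g=1-(\lambda*\eta_r)(\cdot+b)\le2$. Then $\Delta U\le g$, with equality where $\operatorname{dist}(\cdot+b,\Lambda_\lambda)>r$. Since $\Delta u_\lambda\le2$, the mean of $u_\lambda$ over a ball of radius $2r$ about a contact point is $O(r^2)$. Hence $U\le C_0r^2$ at all remaining points. In particular,
$$\Delta U=g\quad\text{on }\{U>C_0r^2\}. \tag{3.6}$$

We have $g=f+\Delta V$, where
$$V=V_r(\cdot+b)+[F(\cdot+b)-F]+(F*\eta_r-F)(\cdot+b).$$
Add the second term to $V'$. Add the third, which is $O(r^2)$, to $V''$. By (3.4) and $|b|\le K\delta^{1-\gamma}$, we now have $V=V'+V''$ with
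$$\|V'\|_{1,\gamma}\le C\delta^{1-\gamma},\qquad|\mathsf D_xV'|\le C\delta,\qquad|V''|\le Cw.$$

*Lower barrier.* For $y\in\overline\Omega$, the condition on $z$ gives $|y-x|\le3|y-z|$. Therefore
$$|\nabla\mathsf TV'(y)|\le C\delta+C\delta^{1-\gamma}|y-x|^\gamma,\qquad|\mathsf TV'(y)|\le C\,t(y)\sqrt{w(y)}.$$
The $C^{1/2}$ bound for $\mathsf P$ and the inequality $t(y)\le|y-z|$ give $\mathsf Pw\le Cw$. Thus $\bar u=u+\mathsf TV$ satisfies, for every $\epsilon>0$,
$$|\bar u-u|\le\epsilon u+C_\epsilon w. \tag{3.7}$$
The function $U-\bar u$ is superharmonic in $\Omega$ and nonnegative on $\Lambda$. Hence $U\ge c\,t_+^2-Cw$, which proves (b).

*A mean-value inequality.* For $y\in\Lambda$, let $\mathsf M_s$ be the mean over $\partial B_s(y)$, and let $G_s$ be the Green function of $B_s(y)$ with pole $y$. Then $\mathsf M_su=\int_\Omega G_sf$. Also $\int_\Lambda G_sf\ge cs^2$, because $\Lambda$ has uniformly positive density at all scales. Taking $\epsilon$ small in (3.7), we obtain
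$$\mathsf M_s\bar u-\int G_sg\le-2c_1s^2+|\mathsf M_sV-V(y)|+C\sup_{B_s(y)}w.$$
The middle term is at most $C\delta^{1-\gamma}s^{1+\gamma}+C\sup_{B_s(y)}w$. Consequently, for a large constant $M$,
$$\mathsf M_s\bar u-\int G_sg\le-c_1s^2\qquad\text{if }y\in\Lambda,\ s^2\ge Mw(y). \tag{3.8}$$

*Upper barrier.* Let $\Psi$ equal $M^2\delta^2+M\delta^{3/2}|\cdot-z|^{1/2}$ on $\Lambda$, and extend it harmonically to $\Omega$. Since $|\cdot-z|^{1/2}$ is subharmonic, $\Psi\ge Mw$. Its $C^{1/2}$ seminorm is at most $CM\delta^{3/2}$. We claim that $U\le\bar u+\Psi$.

Otherwise $U-\bar u-\Psi$ has a positive maximum $m$. Near any maximum point, $U>(M-C)w>C_0r^2$. By (3.6) and the strong maximum principle in $\Omega$, some maximum point $y$ lies in $\Lambda$.

Set $s^2=\Psi(y)$. On $B_s(y)$ we have $|\Psi-s^2|\le CM^{-1/2}s^2$. Let $v$ solve $\Delta v=g$ in this ball, with boundary values $\bar u+\Psi+m$. These values dominate $U$ and exceed $\frac34s^2$. Since $g\le2$, we have $v\ge\frac34s^2-s^2/d>C_0r^2$. By (3.6), $U-v$ is harmonic wherever it is positive, so $U\le v$. At the center, (3.8) gives
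$$s^2+m=U(y)\le v(y)\le m+(1+CM^{-1/2}-c_1)s^2.$$
This is impossible for large $M$, and the claim follows.

Finally, take $y=z$ and $s=M^2\delta$. If $\operatorname{dist}(z+b,\Lambda_\lambda)>s+r$, then $\Delta U=g$ in $B_s(z)$, and
$$0\le U(z)\le\mathsf M_s\Psi-c_1s^2\le CM^2\delta^2-c_1M^4\delta^2<0.$$
This contradiction proves (a). ∎

## 4. Quantitative free-boundary stability

### 4.1. Uniform linearization

**Theorem 4.1 (Linearized distance function).** Let $0<r\le\delta\le L\le t_0/2$ and $h=h_r$. Suppose that
$$\|h\|_\infty\le L,\qquad(\|V_r\|_{1,\gamma}+L)L^\gamma\le\delta.$$
Then
$$t(y)\le h(\bar y)+C\delta\qquad(y\in\Lambda_\lambda), \tag{4.1}$$
$$\big|\operatorname{dist}(y,\Lambda_\lambda)-(t(y)-h(\bar y))_+\big|\le C\delta\qquad(t(y)\le2L). \tag{4.2}$$
The function $h$ varies by $O(\delta)$ over distances $O(L)$, and $D_\mu(\Lambda_\lambda)\le\|h/\sigma\|_\infty+C\delta$.

*Proof.* The $C^\gamma$ norm of $h$ is at most $C\|V_r\|_{1,\gamma}$, which bounds its variation.

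Put $x=\bar y$, $H=h(x)$ and $b=H\nu(x)$. By (3.4), Proposition 3.1 applies with $V''=0$. The point $y-b=x+(t(y)-H)\nu(x)$ has distance at least $|t(y)-H|/2$ from $\Gamma$, on the side given by the sign of $t(y)-H$. For $|t(y)-H|\le2t_0$ this follows from the choice of $t_0$. Otherwise it follows from $|H|\le t_0/2$.

Part (b) with $z=x$ now gives (4.1). If $t(y)\le H$, part (a) with $z=y-b$ gives (4.2).

If $H<t(y)\le2L$, part (a) with $z=x$ gives the upper bound in (4.2). A point $y'\in\Lambda_\lambda$ nearest to $y$ then lies within $CL$ of $x$. By (4.1),
$$|y-y'|\ge t(y)-t(y')\ge t(y)-H-C\delta.$$
This proves (4.2). The bound on $D_\mu$ follows from (4.1) and (4.2). ∎

### 4.2. The Wasserstein modulus

Call $s\in\{1,\frac12,\frac14,\dots\}$ *dyadic*. Set $Y_1=V_1$ and $Y_s=V_s-V_{2s}$ for $s<1$, and define
$$n_s(y)=\sum_{k=0}^2s^{k-1}|\nabla^kY_s(y)|.$$
By Newton's theorem, for $s<1$ the function $Y_s$ is the convolution of $\lambda-\mu$ with $s^{2-d}\chi(\cdot/s)$, for a fixed $\chi\in C_c^\infty(B_2)$. For dyadic $r$ we have $V_r=\sum_{s\ge r}Y_s$. Interpolation and (3.3) give
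$$\|V_r\|_{1,\gamma}\le C\sum_{s\ge r}s^{-\gamma}\|n_s\|_\infty,\qquad\|h_r\|_\infty\le C\sum_{s\ge r}\|n_s\|_\infty. \tag{4.3}$$

**Corollary 4.2 (Sharp Wasserstein modulus).** If $\lambda$ is a compactly supported probability law and $W_1(\lambda,\mu)$ is small, then
$$d_H(\Lambda_\lambda,\Lambda)\le CW_1(\lambda,\mu)^{1/(d+1)}.$$
The exponent cannot be improved at any $\mu$ satisfying Assumption 2.1.

*Proof.* Take a dyadic $r\asymp W_1^{1/(d+1)}$. Kantorovich duality gives $\|n_s\|_\infty\le Cs^{-d}W_1\le Cr(r/s)^d$. By (4.3), Theorem 4.1 applies with $L=\delta$ a large multiple of $r$.

For sharpness, observe that when $\lambda\ge0$,
$$\lambda(B_s(y))>C_ds^d\quad\Longrightarrow\quad B_s(y)\cap\Lambda_\lambda=\emptyset. \tag{4.4}$$
Indeed, at a contact point in $B_s(y)$, the mean-value formula gives $0\le\int G_{4s}\,(1-\lambda)$, while $G_{4s}\ge cs^{2-d}$ on $B_s(y)$.

Now choose an interior point $y$ of $\Lambda$ with $\rho(y)>0$, and move the mass of $B_R(y)$ to its center. Then $W_1\le CR^{d+1}$, whereas $d_H\ge cR$ by (4.4). ∎

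### 4.3. A local estimate

The planar expansion requires an error bound that depends mainly on the noise near one point. We say that condition $\mathbf N_K(y_0,r)$ holds if
$$n_s(y)\le Kr\Big(\frac{s+|y-y_0|}{r}\Big)^{\gamma/4}\qquad\text{for all }y\text{ and all dyadic }s\ge r.$$

**Theorem 4.3 (Local position of the boundary).** Let $x\in\Gamma$ and $\nu=\nu(x)$. Let $r$ be dyadic and small in terms of $K$. Suppose that $|a|^{1+\gamma}\le r$ and that $\mathbf N_K(x+a\nu,r)$ holds. Put
$$H=h_r(x,a),\qquad\delta=r^{3/4}(r+|H-a|)^{1/4}.$$
Then $\operatorname{dist}(x+H\nu,\Lambda_\lambda)\le C_K\delta$, and every $\tau\le t_0$ satisfies
$$\tau\le H+C_K\big(\delta+\operatorname{dist}(x+\tau\nu,\Lambda_\lambda)\big).$$

*Proof.* Put $y_0=x+a\nu$ and $R_s=s^3/r^2$. Let $\varphi_s$ be a standard cutoff equal to one on $B_{R_s}(y_0)$ and supported in $B_{2R_s}(y_0)$. Set $Z'=\sum_{s\ge r}\varphi_sY_s$ and $Z''=V_r-Z'$. Then
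$$\|Z'\|_{1,\gamma}\le C\sum_{s\ge r}s^{-\gamma}r(s/r)^{3\gamma/4}\le Cr^{1-\gamma}.$$

The function $Z''$ vanishes on $B_r(y_0)$. At distance $R\ge r$ from $y_0$, only scales $s\le r(R/r)^{1/3}$ contribute to it, so $|Z''|\le Cr^{3/2}R^{1/2}$. By (3.1),
$$|\mathsf D_x[Z''(\cdot+a\nu)]|\le C\int_{\Gamma\setminus B_r(x)}r^{3/2}|y-x|^{1/2-d}\,dS(y)\le Cr.$$

It follows that $|H|+|a|\le Cr^{1-\gamma}$. With $b=H\nu$, (3.4) therefore gives
$$|H|^{1+\gamma}+|f(x)H+\mathsf D_x[Z'(\cdot+b)]|\le Cr+Cr^{1-\gamma}|H-a|^\gamma\le C\delta.$$
Also $|Z''(y+b)|\le C\delta^2+C\delta^{3/2}|y-x|^{1/2}$. Thus Proposition 3.1 applies with $z=x$, and part (a) is the first assertion.

For the second, let $\tau>H$ and $\ell=\operatorname{dist}(x+\tau\nu,\Lambda_\lambda)$. Part (b), applied to a nearest contact point, gives
$$\big(\tfrac12(\tau-H)-\ell\big)_+^2\le C\delta^2+C\delta^{3/2}(\tau-H+\ell)^{1/2}.$$
Hence $\tau-H\le C(\delta+\ell)$. ∎

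## 5. Empirical measures and finite-sample contact sets

In Sections 5 and 6 we take $\lambda=\mu_N$. Write $n_s^*(y)$ for the supremum of $n_s$ over the ball of radius $\sqrt d\,s$ about $y$.

**Lemma 5.1 (Noise at one scale).** For dyadic $s$ and $p\ge2$,
$$\|n_s^*(y)\|_{L^p(\mathbb P)}\le Cs\Big(\sqrt{\frac p{Ns^d}}+\frac p{Ns^d}\Big). \tag{5.1}$$
With probability at least $1-N^{-2}$,
$$\|n_s\|_\infty\le Cs\sqrt{\frac{\log N}{Ns^d}}\qquad\text{for all dyadic }s\ge(\log N/N)^{1/d}. \tag{5.2}$$

*Proof.* By the Sobolev inequality, $n_s^*(y)$ is at most a constant times the mean of $\sum_{k\le d+3}s^{k-1}|\nabla^kY_s|$ over the same ball. Thus
$$n_s^*(y)\le\int\Big|\int\phi_{\iota,y}\,d(\mu_N-\mu)\Big|\,\pi(d\iota), \tag{5.3}$$
where $\pi$ is a probability measure on offsets and multi-indices that does not depend on $y$. For $s<1$, we have $|\phi_{\iota,y}|\le Cs^{1-d}\mathbf 1_{B_{Cs}(y)}$. For $s=1$, we may subtract a constant to make $|\phi_{\iota,y}|\le C$ on $\operatorname{supp}\mu$. Bernstein's and Minkowski's inequalities give (5.1).

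For (5.2), take $p=\log N$ and apply Markov's inequality on $O(s^{-d})$ balls covering a fixed large ball. Outside that ball, $Y_s$ vanishes for $s<1$. The function $Y_1$ and its derivatives are harmonic there and tend to zero at infinity, so the maximum principle applies. ∎

**Theorem 5.2 (Empirical error for $d\ge3$).** If $d\ge3$, then with probability tending to one,
$$c(\log N/N)^{1/d}\le d_H(\Lambda_N,\Lambda)\le C(\log N/N)^{1/d}.$$

*Proof.* Let $r$ be the smallest scale allowed in (5.2). By (4.3), $\|V_r\|_{1,\gamma}\le Cr^{1-\gamma}$ and $\|h_r\|_\infty\le Cr$. Theorem 4.1 gives the upper bound.

For the lower bound, put $s=c'(\log N/N)^{1/d}$. Choose at least $cN/\log N$ disjoint balls of radius $s$ in a part of $\Lambda$ where $\rho\ge c$. If $c'$ is small, the binomial formula shows that each ball contains more than $C_dNs^d$ sample points with probability at least $N^{-1/2}$. Multinomial counts are negatively associated, so some ball does so with probability tending to one. Now apply (4.4). ∎

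## 6. The planar empirical free boundary

Let $d=2$, and put
$$\mathfrak m(n)=\sqrt2\log n-\frac3{2\sqrt2}\log\log n.$$

### 6.1. Logarithmic correlations

Fix a number $a_0$ with $|a_0|\le N^{-1/2}\log^2N$. For $N^{-1/2}\le r\le1$, define
$$X_r(x)=\frac{\sqrt N\,h_r(x,a_0\sigma(x))}{\sqrt2\,\sigma(x)}.$$

**Lemma 6.1 (Covariance).** Uniformly in $x,x'\in\Gamma$, $r$ and $a_0$,
$$\operatorname{Cov}(X_r(x),X_r(x'))=\log\frac1{|x-x'|+r}+O(1).$$

*Proof.* Let $q_x(y)=(y-x)\cdot\nu(x)/(\pi|y-x|^2)$. The jump relation for the single-layer potential gives $P(\cdot,x)=q_x-\mathsf Pq_x$ in $\Omega$. On $\Gamma$ we have $|q_x|\le C|\cdot-x|^{\gamma-1}$, and (3.1) gives the same bound for $\mathsf Pq_x$. This bound also holds for $q_x$ on the symmetric difference of $\Omega$ and its tangent half-plane at $x$.

Put $p_x(v)=(v\cdot\nu(x))_+/(\pi|v|^2)$. Convolving with $\eta_r$, we obtain
$$\begin{aligned}
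|k_x^r(z)|&\le C(|t(z)|+r)(|z-x|+r)^{-2}\le C(|z-x|+r)^{-1},\\
|k_x^r(z)-p_x(z-x)|&\le C|z-x|^{\gamma-1}+Cr|z-x|^{-2}\qquad(|z-x|\ge2r).
\end{aligned} \tag{6.1}$$

Let $y=x+a_0\sigma(x)\nu(x)$, and define $y'$ from $x'$ in the same way. Young's inequality gives $C|a_0||x-x'|^\alpha\le\frac12|x-x'|+C'r$. Hence $R:=|y-y'|+r\asymp|x-x'|+r$.

Consider the product of the two shifted kernels in (3.5). It is at most $CR^{-1}(|z-y|^{-1}+|z-y'|^{-1})$, so its integral over $B_{4R}(y)$ is bounded. Outside that ball, both kernels equal
$$p_x(z-y)+O\big(|z-y|^{\gamma-1}+R|z-y|^{-2}\big).$$
Also $\rho(z)=\rho(x)+O(|z-y|^\gamma+|a_0|^\gamma)$. The $\mu$-integral of the product is therefore $\frac{\rho(x)}{2\pi}\log(1/R)+O(1)$.

The means of the kernels are bounded. Since $2\sigma^2f^2=\rho/(2\pi)$ is Hölder continuous, the formula follows. ∎

Split $\Gamma$ into finitely many arcs on which chord length and arc length are comparable. An *$r_0$-net* consists of equally spaced points on each arc, with spacing comparable to $r_0$.

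A *local perturbation of size $A$* is a field $Z(x)=\sqrt N\int\phi_x\,d(\mu_N-\mu)$ such that
$$|\phi_x(z)|\le As^\gamma(|z-z_x|+s)^{-1-\gamma}\qquad\text{on }\operatorname{supp}\mu,$$
for some deterministic points $z_x$ and some $s\in[N^{-1/2},1]$.

**Proposition 6.2 (Extremes under local perturbations).** Let $N^{-1/2}\le r_0\le r\le1$, with $r_0$ small, and let $\mathcal X$ be an $r_0$-net. Every local perturbation of size $A$ satisfies
$$\mathbb E\exp\max_{\mathcal X}(|X_r|+|Z|)\le C_Ae^{\mathfrak m(1/r_0)}.$$
On every fixed arc $I$, $\max_{\mathcal X\cap I}X_{r_0}=\mathfrak m(1/r_0)+O_{\mathbb P}(1)$.

*Proof.* We have $\int\phi_x^2\,d\mu\le C_A$ and $\int|\phi_x(z)||z-y|^{-1}\,\mu(dz)\le C_A$ for every $y$. Hence each field $\pm X_r\pm Z$ has the covariance in Lemma 6.1, with error $O_A(1)$.

Each such field is a sum of $N$ i.i.d. centered vectors. By (6.1), their entries are bounded and have third absolute moments $O(1/N)$. The corresponding Gaussian vectors have $O(\sqrt N)$ entries, each of variance $O(\log N/N)$. Lemma A.1 therefore applies on each arc. ∎

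### 6.2. The Hausdorff error

**Theorem 6.3 (Expansion of the empirical error).** If $d=2$, then
$$\sqrt N\,D_\mu(\Lambda_N)=\log N-\frac32\log\log N+O_{\mathbb P}(1).$$
Moreover, in probability,
$$\frac{\sqrt N}{\log N}\,d_H(\Lambda_N,\Lambda)\longrightarrow\max_\Gamma\frac{\sqrt\rho}{2\sqrt\pi\,(1-\rho)}.$$

*Proof.* Let $r_0\in[N^{-1/2},2N^{-1/2})$ be dyadic, and let $\mathcal X$ be an $r_0$-net. Put
$$m=\mathfrak m(1/r_0),\qquad a(x)=\sqrt2\,\sigma(x)m/\sqrt N.$$
Note that $\sqrt2\,m=\log N-\frac32\log\log N+O(1)$. For each choice of sign, define $X_r$ with $a_0=\pm\sqrt2\,m/\sqrt N$, and put $y_x=x\pm a(x)\nu(x)$.

*Step 1: the local noise is small where the field is extreme.* Fix a large constant $A\ge24/\gamma$. For dyadic $r,s\ge r_0$ with $r\le2s$, and for $v\in s\mathbb Z^2$, set
$$M_{r,s,v}=\max_{x\in\mathcal X}\big(|X_r(x)|+A\sqrt N\,n_s^*(y_x+v)\big).$$
By (5.3), Jensen's inequality and Proposition 6.2, $\mathbb Ee^{M_{r,s,v}-m}\le C_A$. The weights $(\sqrt N(s+|v|))^{-3}$ have a bounded sum over $(r,s,v)$. The corresponding weighted sum of $e^{M_{r,s,v}-m}$ is therefore tight. Thus there is a nonnegative $T=O_{\mathbb P}(1)$ such that
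$$|X_r(x)|+A\sqrt N\,n_s(y)\le m+T+3\log\big(\sqrt N(s+|y-y_x|)\big) \tag{6.2}$$
for all $x\in\mathcal X$, all $y$, and all such $r,s$.

*Step 2: the nonlinear error is absorbed.* Work on the event (5.2). Let $r=r(x)\ge r_0$ be the least dyadic scale at which $\mathbf N_1(y_x,r)$ holds. Then $r\le C\sqrt{\log N/N}$.

If $r>r_0$, the condition fails at $r/2$. Hence there are $s\ge r/2$ and $y$ with $\sqrt N\,n_s(y)>R\Theta^{\gamma/4}$, where
$$R=\sqrt N\,r/2\ge1,\qquad\Theta=2(s+|y-y_x|)/r\ge1.$$
Since $3\log(R\Theta)\le(12/\gamma)R\Theta^{\gamma/4}$, (6.2) yields
$$|X_r(x)|\le m+T+A-\tfrac A4\sqrt N\,r.$$
For $r=r_0$, the same bound follows from (6.2) with $s=r_0$ and $y=y_x$.

Apply Theorem 4.3 with $K=1$ at depth $\pm a$, where $a=a(x)$, and let $H,\delta$ be as in that theorem. The last display says that
$$|H|\le a+e_N-cAr,\qquad e_N=C(T+A)N^{-1/2}.$$
Thus $g=a\mp H$ satisfies $g\ge cAr-e_N$. For any fixed $C_1$, Young's inequality gives $C_1\delta\le|g|/2+C_2r$. The constants $c,C_1,C_2$ do not depend on $A$. Choosing $A$ large, we conclude that
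$$\pm H+C_1\delta\le a-g+\tfrac12|g|+C_2r\le a+2e_N. \tag{6.3}$$
With probability tending to one, also $|H|\le2a$ and $\delta=o(a)$, uniformly in $x$.

*Step 3: the upper bound.* By (4.3) and (5.2), Theorem 4.1 applies at a scale comparable to $\sqrt{\log N/N}$, with $L\asymp N^{-1/2}(\log N)^{3/2}$. Its error is $O(N^{-1/2}(\log N)^{3/4})=o(a)$. Denote the resulting displacement by $h$.

Given $y$ with $|t(y)|\le2L$, choose $x\in\mathcal X$ nearest to $\bar y$. Then
$$|y-x-t(y)\nu(x)|\le Cr_0,\qquad a(x)=a(\bar y)+o(N^{-1/2}).$$

Let $y\in\Lambda_N\cap\Omega$. By (4.1), $t(y)\le2L$. Theorem 4.3 and (6.3), with the upper sign, give $t(y)\le H+C_1\delta\le a+2e_N$.

Now let $y\in\Lambda$. If $t(y)\le-L$, then (4.2) gives $\operatorname{dist}(y,\Lambda_N)=o(a)$. Otherwise use the lower sign. There is a contact point within $C\delta$ of $x+H\nu(x)$. If $H\le t(y)$, then
$$\operatorname{dist}(y,\Lambda_N)\le-H+C_1\delta\le a+2e_N.$$
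If $H>t(y)$, applying (4.1) to that contact point gives $t(y)<H\le h(\bar y)+o(a)$. By (4.2), $\operatorname{dist}(y,\Lambda_N)=o(a)$.

Together, these bounds show that $\sqrt N\,D_\mu(\Lambda_N)\le\sqrt2\,m+O_{\mathbb P}(1)$.

*Step 4: the lower bound.* Fix an arc $I$, use the upper sign, and let $x$ maximize $X_{r_0}$ on $\mathcal X\cap I$. By Proposition 6.2, $X_{r_0}(x)=m+O_{\mathbb P}(1)$. Then (6.2) shows that $\mathbf N_K(y_x,r_0)$ holds with $K=O_{\mathbb P}(1)$.

In Theorem 4.3 with $r=r_0$, both $|H-a(x)|$ and $\delta$ are $O_{\mathbb P}(N^{-1/2})$. Hence $\Lambda_N$ has a point within $O_{\mathbb P}(N^{-1/2})$ of $x+a(x)\nu(x)$. Its distance from $\Lambda$ is $a(x)+O_{\mathbb P}(N^{-1/2})$, which proves the expansion.

For the unweighted limit, use $d_H\le(\max\sigma)D_\mu$ and take $I$ to be a short arc about a maximum point of $\sigma$. ∎

### 6.3. Asymptotic inference at a point

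The empirical threshold at $x\in\Gamma$ is found by moving a small disc outward along the normal until it meets $\Lambda_N$. With $\ell_N=N^{-1/2}(\log N)^{1/4}$, set
$$b_N(x)=\sup\{\tau\le t_0:\operatorname{dist}(x+\tau\nu(x),\Lambda_N)\le\ell_N\}.$$

**Theorem 6.4 (Central limit theorem).** Let $x_N,x_N'\in\Gamma$ be deterministic, with $|x_N-x_N'|=N^{-q/2+o(1)}$ for some $q\in[0,1]$. Then
$$\sqrt{\frac N{\log N}}\Big(\frac{b_N(x_N)}{\sigma(x_N)},\frac{b_N(x_N')}{\sigma(x_N')}\Big)$$
converges in law to a centered Gaussian vector with unit variances and correlation $q$.

*Proof.* Keep $r_0$ as above and take $a_0=0$. By (5.1) with $p=16/\gamma$, uniformly in $x$,
$$\mathbb E\sum_{s\ge r_0}\sum_{v\in s\mathbb Z^2}\frac{(\sqrt N\,n_s^*(x+v))^p}{(\sqrt N(s+|v|))^4}\le C.$$
Hence $\mathbf N_K(x,r_0)$ holds with $K=O_{\mathbb P}(1)$. Lemma 6.1 gives $h_{r_0}(x)=O_{\mathbb P}(\sqrt{\log N/N})$. In Theorem 4.3 we therefore have $\delta=o_{\mathbb P}(\ell_N)$, and so
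$$b_N(x)=h_{r_0}(x)+O_{\mathbb P}(\ell_N).$$
The third absolute moments of the summands of $X_{r_0}(x)$ have a bounded sum, while its variance is $\frac12\log N+O(1)$. Lyapunov's theorem and Lemma 6.1 complete the proof. ∎

## 7. Minimax sample complexity

Let $\beta>0$ be noninteger, and suppose that $\rho\in C^\beta$. Let $\mathfrak M$ consist of the probability laws that are supported in a fixed ball containing $\operatorname{supp}\mu$ and whose densities lie within $\epsilon$ of $\rho$ in $C^\beta$.

Regularity of the free boundary is an open condition: for small $\epsilon$, all laws in $\mathfrak M$ satisfy Assumption 2.1 with common constants, possibly with a smaller $\alpha$. See [8, 11] and [22, Proposition 2.1]. Fix such an $\epsilon>0$, and define
$$\mathcal R_N=\inf_{\widehat\Lambda}\ \sup_{\lambda\in\mathfrak M}\ \mathbb E_\lambda\min\{1,D_\lambda(\widehat\Lambda)\}.$$
The infimum runs over all closed-set estimators based on $N$ observations from $\lambda$.

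**Theorem 7.1 (Minimax risk).** If $d=2$, then
$$\sqrt N\,\mathcal R_N=\frac{\log N}{1+\beta}-\frac32\log\log N+O(1).$$
If $d\ge3$, then $\mathcal R_N\asymp(\log N/N)^{(1+\beta)/(2\beta+d)}$. In both cases the upper bound is attained by solving the obstacle problem for a kernel density estimator.

### 7.1. Upper bounds

*Proof of the upper bounds.* All estimates are uniform over $\mathfrak M$, so we denote the sampled law by $\mu$. Choose a dyadic bandwidth
$$\ell\asymp N^{-1/(2\beta+2)}\quad(d=2),\qquad\ell\asymp(\log N/N)^{1/(2\beta+d)}\quad(d\ge3).$$
Let $J\in C_c^\infty(B_{1/2})$ be radial, with mass one and vanishing moments of orders $1,\dots,\lfloor\beta\rfloor+2$. Put $\lambda=\mu_N*J_\ell$. The estimator is $\Lambda_\lambda$ if $\lambda$ is a load, and $\mathbb R^d$ otherwise.

Take $r=1/N$. The potential $V_r$ of $\lambda$ is
$$\mathcal N*\eta_r*J_\ell*(\mu_N-\mu)+\eta_r*(F*J_\ell-F).$$
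By Taylor's formula, the $k$th derivatives of the second term are $O(\ell^{2+\beta-k})$ for $k\le2$. This term contributes $O(\ell^{1+\beta-\gamma})$ to $\|V_r\|_{1,\gamma}$ and, by (3.3), $O(\ell^{1+\beta})$ to $h_r$.

The first term is the empirical potential at scale $\ell$, formed with the mollifier $J*\eta_{r/\ell}$. Lemmas 5.1 and 6.1 and Proposition 6.2 do not use the sign of the mollifier, so they apply to it. On the event (5.2), $\|\lambda-\rho\|_\infty=o(1)$, and hence $\lambda$ is a load.

If $d\ge3$, (4.3) gives $\|h_r\|_\infty\le C\ell^{1+\beta}$ and $\|V_r\|_{1,\gamma}\le C\ell^{1+\beta-\gamma}$. Theorem 4.1 with $L=\delta\asymp\ell^{1+\beta}$ proves the bound.

If $d=2$, then $\|V_r\|_{1,\gamma}\le C\ell^{-\gamma}\sqrt{\log N/N}$. Theorem 4.1 applies with $L=N^{-1/2}\log^2N$ and $\delta=N^{-1/2}$. With $a_0=0$, it gives
$$\sqrt N\,D_\mu(\Lambda_\lambda)\le\sqrt2\sup_\Gamma|X_\ell|+C.$$

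To bound the supremum, take an $\ell$-net. Divide the interval following each net point $x$ into $2^k$ equal parts, and let $I_{k,i}(x)$ be the increment of $X_\ell$ over the $i$th part. Put $c_k=(2^\gamma-1)2^{-k\gamma}$, so that $\sum_{k\ge1}c_k=1$. By (3.2), $I_{k,i}/c_k$ is a local perturbation of bounded size. Dyadic expansion gives
$$\sup_\Gamma|X_\ell|\le\sum_{k\ge1}c_k\max_{i\le2^k}\max_x\big(|X_\ell(x)|+|I_{k,i}(x)|/c_k\big).$$
By Proposition 6.2 and Jensen's inequality, the $k$th double maximum has mean at most $\mathfrak m(1/\ell)+C+k\log2$. Hence $\mathbb E\sup_\Gamma|X_\ell|\le\mathfrak m(1/\ell)+C$. The bound follows because
$$\sqrt2\,\mathfrak m(1/\ell)=\frac{\log N}{1+\beta}-\frac32\log\log N+O(1). \tag{7.1}$$
∎

### 7.2. The planar lower bound

We place independent parameters on a mesh that coarsens away from $\Gamma$. We then reflect each parameter about its estimate, which produces a second law that is as plausible as the first. This is a version of the symmetry behind Anderson's lemma [5].

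*Proof of the lower bound for $d=2$.*

*Step 1: the family of laws.* Let $\ell=MN^{-1/(2\beta+2)}$, with $M$ a large constant. Put
$$\omega(z)=8\ell+|t(z)|,\qquad K(z)=\log^2\frac{\omega(z)}\ell,\qquad s(z)=\frac{\omega(z)}{10K(z)}.$$
The function $s$ increases with $|t|$ and has Lipschitz constant at most $1/40$. Whitney's construction gives a smooth partition of unity $(\psi_i)$ with bounded overlap and
$$\operatorname{supp}\psi_i\subset B_{s_i}(z_i),\qquad s_i=s(z_i),\qquad|\nabla^k\psi_i|\le C_ks_i^{-k},\qquad\int\psi_i\asymp s_i^2.$$
Keep only the indices for which $z_i$ lies in a fixed thin neighborhood of $\Gamma$, so that $\rho\ge c$ on their supports.

Set $N'=N+N^{2/3}$, $K_i=K(z_i)$, $p_i=\int\psi_i\rho$ and $N_i=N'p_i\ge N^c$. For $|\vartheta_i|\le K_i$, define
$$\lambda_\vartheta=\rho\Big(1+\sum_i\vartheta_iN_i^{-1/2}\psi_i\Big),$$
and let $\mu_\vartheta$ be its normalization to mass one.

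We have
$$|\lambda_\vartheta-\rho|\le\frac{C\log^4N}{\sqrt N\,\omega},\qquad\int_{B_R(y)}\omega^{-1}\le C\min\{R^2/\ell,\ R\log N\}\quad(R\le C).$$
Thus $\lambda_\vartheta$ has mass $1+O(N^{-1/2}\log^5N)$. Since also $K_iN_i^{-1/2}\le CM^{-1}s_i^\beta$, every $\mu_\vartheta$ belongs to $\mathfrak M$ when $M$ is large.

For the load $\mu_\vartheta$, the same bounds give
$$\|n_R\|_\infty\le CN^{-1/2}(\log N)^5\min\{1,R/\ell\}$$
at every dyadic scale $R$. By (4.3), Theorem 4.1 applies with $L=N^{-1/2}\log^7N$ and a dyadic $r=\delta\asymp N^{-1/2}$. Write $h_\vartheta$, $\Lambda_\vartheta$ and $D_\vartheta$ for the displacement, the contact set and the loss truncated at one.

*Step 2: separation.* We claim that every closed set $A$ satisfies
$$D_\vartheta(A)+D_{\vartheta^*}(A)\ge\|(h_\vartheta-h_{\vartheta^*})/\sigma\|_\infty-CN^{-1/2}. \tag{7.2}$$
The right side is at most $CL$, so we may assume that both losses are at most $CL$. For $x\in\Gamma$ and $y=x+2L\nu(x)$, Theorem 4.1 gives
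$$\operatorname{dist}(y,\Lambda_\vartheta)=t(y)-h_\vartheta(x)+O(N^{-1/2}).$$
The points of $A$ and $\Lambda_\vartheta$ nearest to $y$ lie within $CL$ of $x$. The weight of $\mu_\vartheta$ there is $\sigma(x)+O(N^{-c})$. Hence
$$|\operatorname{dist}(y,A)-\operatorname{dist}(y,\Lambda_\vartheta)|\le\sigma(x)D_\vartheta(A)+o(N^{-1/2}).$$
The same estimates hold for $\vartheta^*$, and (7.2) follows.

*Step 3: reflection.* Let the $\vartheta_i$ be independent and uniform on $[-K_i,K_i]$. Given $\vartheta$, observe independent Poisson variables $m_i$ with means $N_i+\sqrt{N_i}\,\vartheta_i$.

These data suffice to simulate a Poisson process of intensity $N'\lambda_\vartheta$. Draw $m_i$ points from $\psi_i\rho/p_i$, and add an independent process of intensity $N'\rho(1-\sum_i\psi_i)$. With probability $1-O(N^{-1})$, the result contains at least $N$ points and so supplies an i.i.d. sample from $\mu_\vartheta$. It therefore suffices to bound the Bayes risk of randomized estimators based on $(m_i)$.

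Put $Z_i=(m_i-N_i)/\sqrt{N_i}-\vartheta_i$. Given $m_i$, the map $\vartheta_i\mapsto\vartheta_i+2Z_i$ is a reflection. Independently for each $i$, accept this move with probability equal to the smaller of one and the ratio of posterior densities. Call the result $\vartheta_i^*$. By detailed balance, $(\vartheta,\vartheta^*)$ is exchangeable given the data. Taking expectations in (7.2) gives
$$\mathcal R_N\ge\tfrac12\mathbb E\|(h_\vartheta-h_{\vartheta^*})/\sigma\|_\infty-CN^{-1/2}. \tag{7.3}$$

The variables $\zeta_i=(\vartheta_i^*-\vartheta_i)/2\in\{0,Z_i\}$ are independent and symmetric. We have $\mathbb EZ_i^2=1$, and every fixed exponential moment of $|Z_i|$ is bounded, even conditionally on $\vartheta_i$.

A move leaves the interval only if $K_i-|\vartheta_i|\le2|Z_i|$. This event contributes $O(1/K_i)$ to $\mathbb EZ_i^2$. For a move inside the interval, the two Poisson means are $m_i\mp\sqrt{N_i}Z_i$, so the log-likelihood ratio is $O(|Z_i|^3N_i^{-1/2})$. Therefore
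$$\mathbb E\zeta_i^2=1+O(1/K_i). \tag{7.4}$$

*Step 4: the difference is log-correlated.* Define
$$\bar k_i(x)=\frac1{p_i}\int k_x^r\psi_i\rho,\qquad a_i(x)=\sqrt{\frac{2\pi p_i}{\rho(x)}}\;\bar k_i(x).$$
By (3.5),
$$\frac{h_\vartheta-h_{\vartheta^*}}{2\sigma}=\sqrt{\frac2{N'}}\sum_i\zeta_ia_i+O\Big(N^{-1/2}\Big|\sum_i\zeta_i\sqrt{p_i}\Big|+L^2\Big). \tag{7.5}$$
The error comes from the normalization and has mean $O(N^{-1/2})$.

For $z\in\operatorname{supp}\psi_i$ and $R=|z-x|$, averaging (6.1) gives
$$|\bar k_i(x)|\le\frac{C\omega(z)}{(R+\ell)^2},\qquad|\bar k_i(x)-p_x(z-x)|\le CR^{\gamma-1}+\frac C{R\log^2(R/\ell)}\quad(R\ge8\ell).$$
Write $\sum_ip_i\bar k_i(x)\bar k_i(x')=\int\sum_i\psi_i\bar k_i(x)\bar k_i(x')\rho$, and repeat the integration in Lemma 6.1. The additional error is bounded by $C\int_{8\ell}^\infty dR/(R\log^2(R/\ell))\le C$. Hence
$$\sum_ia_i(x)a_i(x')=\log\frac1{|x-x'|+\ell}+O(1).$$

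The layer $\{\omega\asymp2^j\ell\}$ contributes $O(1)$ to $\sum_ia_i(x)^2$, and $K_i\asymp j^2$ there. Thus $\sum_ia_i(x)^2/K_i\le C$. By (7.4) and the Cauchy–Schwarz inequality, $\sum_i\zeta_ia_i$ has the same logarithmic covariance. Finally,
$$\sum_i|a_i(x)|^3\le C\int\frac{s(z)\,dz}{(|z-x|+\ell)^3}\le C.$$

Lemma A.1, applied on an $\ell$-net of one arc, gives $\mathbb E\sup_\Gamma\sum_i\zeta_ia_i\ge\mathfrak m(1/\ell)-C$. Combining this with (7.1), (7.3) and (7.5) proves the lower bound. ∎

### 7.3. The lower bound in higher dimensions

*Proof of the lower bound for $d\ge3$.* Let $\ell=(\log N/N)^{1/(2\beta+d)}$. Choose $n\asymp\ell^{-(d-1)/2}$ points $x_j\in\Gamma$ at mutual distance at least $\sqrt\ell$. Let $\lambda_j\in\mathfrak M$ be the normalization of $\rho+c'\ell^\beta\eta((\cdot-x_j)/\ell)$, with $c'$ small.

For these loads,
$$\|n_s\|_\infty\le C\ell^{1+\beta}\min\{s/\ell,(\ell/s)^{d-1}\}.$$
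Theorem 4.1 therefore applies with $L\asymp\ell^{1+\beta}$ and $r=\delta\asymp\ell^{1+\beta+\beta\gamma}$. By the two-sided form of (3.1), the displacement of $\lambda_j$ is at most $-c\ell^{1+\beta}$ at $x_j$, and it is $o(\ell^{1+\beta})$ at every other $x_i$. By (4.2), the sets $\Lambda,\Lambda_{\lambda_1},\dots,\Lambda_{\lambda_n}$ are at mutual Hausdorff distance at least $c\ell^{1+\beta}$.

The relative entropy of $\lambda_j^{\otimes N}$ with respect to $\mu^{\otimes N}$ is at most $Cc'^2N\ell^{2\beta+d}\le\frac1{10}\log n$. Fano's method [23, Chapter 2] gives $\mathcal R_N\ge c\ell^{1+\beta}$. ∎

## 8. Application to a circular tax zone

In the plane, let $\rho(y)=(\frac32-\frac{9\pi}8|y|^2)_+$ and $R^2=8/(9\pi)$. This density has mass one, and direct differentiation verifies that
$$u_\mu(y)=\frac{(R^2-|y|^2)_+^2}{16R^2}.$$
The taxed zone is $B_R$. On its boundary $\rho=\frac12$, so $\sigma=(2\pi)^{-1/2}$. Theorem 6.3 becomes
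$$d_H(\Lambda_N,\Lambda)=\frac{\log N-\frac32\log\log N+O_{\mathbb P}(1)}{\sqrt{2\pi N}}.$$
In each fixed direction, the error in the radius of the zone is asymptotically normal with variance $\log N/(2\pi N)$.

## 9. Discussion and outlook

The plane is the critical dimension for this problem. Noise at scale $s$ moves the boundary by about $N^{-1/2}s^{1-d/2}$. On an interval the largest scale dominates, which is consistent with the root-$N$ theory of [16]. For $d\ge3$ the smallest resolved scale dominates. In the plane all scales contribute equally, so smoothness of the population improves the leading constant but not the rate. The unsmoothed empirical solution needs no tuning, and its error exceeds the minimax value by the factor $1+\beta$ to leading order.

Wasserstein stability alone does not give these rates. Corollary 4.2 is sharp, but for a planar empirical law it yields nothing better than $N^{-1/6}$. The switching function retains the cancellation between sample points that a transport bound discards.

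The results assume a regular population boundary and a reduced loss that is affine in the policy. We have not identified the $O(1)$ term in Theorem 7.1 or a limit law for the tight remainder in Theorem 6.3.

## Appendix A. Maxima of log-correlated sums

We use [13, Proposition 1.1 and Theorem 1.2] in the following form. Let $G\in\mathbb R^n$ be a centered Gaussian vector with
$$\Big|\operatorname{Cov}(G_j,G_k)-\log\frac n{|j-k|+q}\Big|\le B \tag{A.1}$$
for some $1\le q\le n$. For $z\ge1$, $y\ge0$ and $A\subset\{1,\dots,n\}$,
$$\mathbb P\Big(\max_AG\ge\mathfrak m(n)+z-y\Big)\le C_B(|A|/n)^{1/2}ze^{-\sqrt2(z-y)}. \tag{A.2}$$
If $q=1$, then also $\mathbb E\max G\ge\mathfrak m(n)-C_B$.

**Lemma A.1 (Non-Gaussian sums).** Let $X=\sum_i\xi_i$ be a finite sum of independent centered vectors in $\mathbb R^n$, with covariance satisfying (A.1). Let $g_i$ be independent centered Gaussian vectors with the same covariances as the $\xi_i$. Suppose that, both for $e_i=\xi_i$ and for $e_i=g_i$,
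$$\max_i\mathbb E|e_i|_\infty\le B,\qquad\max_j\sum_i\mathbb E\big[|e_{ij}|^3\exp(16|e_i|_\infty)\big]\le B.$$
Then $\mathbb Ee^{\max X}\le C_Be^{\mathfrak m(n)}$. If $q=1$, then $\mathbb E|\max X-\mathfrak m(n)|\le C_B$.

*Proof.* Put $G=\sum_ig_i$, $m=\mathfrak m(n)$ and $S_p(v)=p^{-1}\log\sum_je^{pv_j}$. Then
$$2S_8(v)-S_4(v)\le\max v\le S_8(v)\le S_4(v). \tag{A.3}$$

Let $E_j$ be independent standard Gumbel variables. The variable $\max_j(G_j+E_j/4)$ has the law of $S_4(G)+E_1/4$. Apply (A.2) conditionally to the full index set with $y=0$, and to $A_y=\{j:E_j>4(y-1)\}$ for integers $y\ge1$. Since $\mathbb E|A_y|\le ne^{-4(y-1)}$, summation gives
$$\mathbb P\big(S_4(G)+E_1/4\ge m+z\big)\le Cze^{-\sqrt2z}.$$
Therefore $\mathbb Ee^{S_4(G)}\le Ce^m$. If $q=1$, also $\mathbb ES_8(G)\ge m-C$.

Now let $\Phi$ be $S_8$ or $e^{S_4}$, and put $\pi_j=\partial_j\Phi\ge0$. Direct differentiation and Hölder's inequality give
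$$|\partial_w^3\Phi(v)|\le C\sum_j\pi_j(v)|w_j|^3,\qquad\Big|\log\frac{\pi_j(v+w)}{\pi_j(v)}\Big|\le16|w|_\infty. \tag{A.4}$$

Form $X_\tau$ by choosing, independently for each $i$, the summand $\xi_i$ with probability $\tau$ and $g_i$ otherwise. Let $X_\tau^i$ omit the $i$th summand. Then
$$\frac d{d\tau}\mathbb E\Phi(X_\tau)=\sum_i\mathbb E\big[\Phi(X_\tau^i+\xi_i)-\Phi(X_\tau^i+g_i)\big].$$
The Taylor terms of order at most two cancel. By (A.4) and Jensen's inequality, $\mathbb E\pi_j(X_\tau^i)\le e^{16B}\mathbb E\pi_j(X_\tau)$. Bounding the remainders with (A.4), we obtain
$$\Big|\frac d{d\tau}\mathbb E\Phi(X_\tau)\Big|\le C_B\sum_j\mathbb E\pi_j(X_\tau).$$

The sum $\sum_j\pi_j$ equals one for $\Phi=S_8$, and it equals $\Phi$ for $\Phi=e^{S_4}$. Integrating in $\tau$ gives $\mathbb Ee^{S_4(X)}\le Ce^m$, which proves the first assertion.

If $q=1$, it also gives $\mathbb ES_8(X)\ge m-C$. By (A.3) and Jensen's inequality, $\mathbb E\max X\ge m-C$. Together with the exponential bound, this proves the second assertion. ∎
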